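\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem*{remark}{Remark}

\begin{document}

\title{A One-Step Proof of Convergence for Inhomogeneous Infinite Products of Stochastic Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agreement in a time-varying multi-agent network is governed by infinite products of stochastic matrices (IPSMs). Xia, Du, Jiang, Poor, Han and Ren proved that a sequence of irreducible stochastic matrices with positive diagonals is strongly ergodic, with a nearly exponential rate, even when its nonzero entries decay slowly to zero. Their proof, like the shorter classical one, first analyzes blocks of consecutive factors. We give a proof that needs no blocks. It rests on one inequality for one matrix: an explicit weighted sum of the sorted entries of a vector contracts at every step. The inequality follows by counting rows and summing a geometric series. It yields the theorem of Xia et al.\ with its stated rate, and it works for $n\times n$ matrices whenever the entry bounds $\beta_t$ are non-increasing and $\sum_t\beta_t^{\lfloor n/2\rfloor}=\infty$. An example shows that this divergence condition is sharp.
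\end{abstract}

\section{Introduction}
In decentralized optimization, agents reach agreement by repeatedly averaging the states of their neighbors. When the topology varies, the averaging at time $t$ is a row-stochastic matrix $A(t)$, and its accumulated effect is the backward product
\[
\Phi(s,k)=A(k)\cdots A(s+1)A(s),\qquad 0\le s\le k.
\]
The analysis of such algorithms therefore asks whether the rows of $\Phi(s,k)$ approach a common limit, and how fast.

Xia et al.\ \cite{Xia} studied these questions for strongly connected networks whose nonzero weights may tend to zero. Their main result consists of strong ergodicity \cite[Theorem~1]{Xia} and an explicit error bound $\Gamma(s,k)$ \cite[Proposition~1]{Xia}. The proof passes from Sarymsakov matrices to scrambling products, then to products with a positive column, and finishes with estimates of infinite series.

Products enter because the usual measure of disagreement, $\max_i x_i-\min_i x_i$, need not decrease in one step. For example, if several agents hold the maximum, one step may lower only one of them. That step has still made progress, and the progress is visible in the second, third or a later largest entry. We therefore include those entries in the measure, with geometrically decreasing weights.

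This article makes the following contributions.
\begin{itemize}
\item We show that each individual factor contracts an explicit Lyapunov function (Lemma~\ref{lem:step}). Iterating this gives strong ergodicity with a rate (Theorem~\ref{thm:main}). These two short proofs are the whole argument, and they invoke no outside result.
\item We recover the bound $\Gamma(s,k)$ of \cite{Xia}, and show that its first term already suffices (Proposition~\ref{prop:rate}).
\item We record three complements. The additional assumption used in the later theorems of \cite{Xia} cannot hold together with the first. The Lyapunov function gives consensus for a projected subgradient method. Finally, our divergence condition cannot be weakened.
\end{itemize}

Section~\ref{sec:related} describes earlier proofs and the ideas we borrow. Section~\ref{sec:theory} contains the new proof. The subgradient method is treated in Section~\ref{sec:app} and the sharpness example in Section~\ref{sec:example}, followed by closing comments in Section~\ref{sec:conclusion}.

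\section{Related Works}
\label{sec:related}
Two lines of work bear on this article: proofs by blocks, and Lyapunov functions of the sorted state.

Hajnal \cite{Hajnal} studied ergodicity through scrambling blocks, and Chatterjee and Seneta \cite{CS} developed the theory for backward products. The shortest earlier route we know to the theorem of \cite{Xia} follows this tradition. It has four steps:
\begin{enumerate}[label=(\roman*)]
\item an induction on supports shows that a product of $n-1$ irreducible matrices with positive diagonals is positive (cf.\ \cite{CMA});
\item the smallest nonzero entry of a product is bounded below by the product of the smallest nonzero entries of its factors;
\item a positive stochastic matrix is shown to contract $\max_i x_i-\min_i x_i$, at a rate given by its smallest entry;
\item the sequence is cut into blocks, and the contraction factors of the blocks are multiplied.
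\end{enumerate}
Monotonicity of the column extremes then gives the limit. Lorenz \cite[Theorem~2]{Lorenz} carries out such an argument with vanishing lower bounds on the blocks, and blocks remain in use in recent work \cite{LSY}. There are also obstacles to avoiding them. Averaging algorithms need not have a common quadratic Lyapunov function \cite{OT}. Moreover, Ofir and Morse \cite{OM} show that for $n>2$ no single submultiplicative consensus seminorm makes all rooted stochastic matrices with positive diagonals contractions. Our function varies with the lower bound on the entries, so it does not conflict with their result.

The idea of giving geometric weights to the sorted states is due to Hendrickx and Tsitsiklis \cite{HT}, whose work is the closest to ours in method. They prove that such sums are monotone for continuous-time cut-balanced systems. Bolouki and Malham\'e \cite{BM} treat discrete-time chains under a related balance condition. Martin and Girard \cite{MG} allow the imbalance to grow in continuous time, and obtain contraction over suitable time intervals. The exponent $\lfloor n/2\rfloor$ already occurs in their condition.

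What we add is a two-sided sorted sum that contracts by an explicit factor at every step. The observation that some edge crosses each cut, which also underlies (i), is applied to a single matrix. The resulting lemma replaces all of (i)--(iv), and only the final monotonicity argument is retained.

\section{Theoretical Results on Infinite Products of Stochastic Matrices}
\label{sec:theory}
We fix the number of agents $n\ge2$ and put $m=\lfloor n/2\rfloor$. The standard basis vectors are $\mathbf e_1,\dots,\mathbf e_n$, and $\mathbf 1$ is their sum.

\subsection{Convergence of Inhomogeneous IPSMs}
We first define the property to be proved and the function that will prove it.

\begin{definition}[Strong Ergodicity]
A sequence $\{A(t)\}$ is strongly ergodic if for every $s$ there is a stochastic row vector $\pi(s)$ with $\Phi(s,k)\to\mathbf 1\pi(s)$ as $k\to\infty$.
\end{definition}

In this case $\Phi(s,k)=\Phi(s+1,k)A(s)$ gives $\pi(s)=\pi(s+1)A(s)$. That is, $\{\pi(s)\}$ is an absolute probability sequence.

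\begin{definition}[Weighted Range]
Write the entries of $\mathbf x\in\mathbb R^n$ in decreasing order as $x_{[1]}\ge\dots\ge x_{[n]}$. For $1\le r\le n$ and $\beta>0$, set
\begin{equation*}
R_r(\mathbf x)=x_{[r]}-x_{[n+1-r]},\quad
V_\beta(\mathbf x)=\sum_{r=1}^{m}\beta^{r-1}R_r(\mathbf x).
\end{equation*}
\end{definition}

The $R_r$ are known in statistics as quasi-ranges. By the choice of $m$,
\begin{equation}
\label{eq:order}
R_1\ge R_2\ge\dots\ge R_m\ge0\ge R_{m+1}.
\end{equation}
Hence $V_\beta\ge R_1$, and $V_\beta$ is non-decreasing in $\beta$.

The hypothesis of \cite{Xia} is the following.

\begin{assumption}
\label{asp:graph}
Each $A(t)$, $t\ge0$, is an $n\times n$ stochastic matrix, and:
\begin{enumerate}[label=\alph*)]
\item its diagonal entries are positive;
\item it is irreducible, that is, for each nonempty $S\subsetneq\{1,\dots,n\}$ it has a positive entry $(i,j)$ with $i\in S$ and $j\notin S$;
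\item its nonzero entries are at least
\begin{equation}
\label{eq:beta}
\beta_t=\left(\frac{\delta}{(\lfloor t/B\rfloor+2)^{\lambda}}\right)^{1/B},
\end{equation}
where $B=(n-1)\lceil\log_2n\rceil$, and $\delta>0$ and $0<\lambda<1$ are constants.
\end{enumerate}
\end{assumption}

\begin{remark}
In \cite{Xia}, part c) asks for some lower bound that dominates \eqref{eq:beta}, which is an equivalent requirement. The sequence \eqref{eq:beta} is non-increasing. Since $m\le B$, it also satisfies
\begin{equation}
\label{eq:theta}
\beta_t^m\ge\delta^{m/B}(t+2)^{-\theta},\qquad\theta=\lambda m/B<1,
\end{equation}
so $\sum_t\beta_t^m=\infty$. Ergodicity will use only these two properties of $\{\beta_t\}$.
\end{remark}

The proof needs one lemma.

\begin{lemma}
\label{lem:step}
Let $A$ be an irreducible stochastic matrix with positive diagonal whose nonzero entries are at least $\beta>0$. Then $\beta\le\frac12$, and for every $\mathbf x\in\mathbb R^n$,
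\[
V_\beta(A\mathbf x)\le\left(1-\tfrac12\beta^m\right)V_\beta(\mathbf x).
\]
\end{lemma}

\begin{proof}
Fix $r\le m$, and let $S$ be the set of positions of the $r$ largest entries of $\mathbf x$, with ties broken arbitrarily. Each of the $n-r$ rows outside $S$ puts weight at least $\beta$ outside $S$, through its diagonal entry. By irreducibility, so does at least one row in $S$. Thus at least $n-r+1$ entries of $A\mathbf x$ are at most $(1-\beta)x_{[1]}+\beta x_{[r+1]}$, which means that
\[
(A\mathbf x)_{[r]}\le(1-\beta)x_{[1]}+\beta x_{[r+1]}.
\]
Adding the same inequality for $-\mathbf x$ gives
\[
R_r(A\mathbf x)\le(1-\beta)R_1(\mathbf x)+\beta R_{r+1}(\mathbf x).
\]
Multiply by $\beta^{r-1}$ and sum over $r=1,\dots,m$:
\begin{align}
V_\beta(A\mathbf x)&\le(1-\beta^m)R_1(\mathbf x)+\sum_{r=2}^{m+1}\beta^{r-1}R_r(\mathbf x)\notag\\
&=V_\beta(\mathbf x)-\beta^m\bigl(R_1(\mathbf x)-R_{m+1}(\mathbf x)\bigr).\label{eq:drop}
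\end{align}
Every row has at least two nonzero entries, so $\beta\le\frac12$. By \eqref{eq:order}, it follows that $R_1-R_{m+1}\ge R_1\ge\frac12V_\beta$.
\end{proof}

Iterating the lemma proves the main theorem.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{asp:graph}, $\{A(t)\}$ is strongly ergodic, and for all $i,j$ and $s\le k$,
\begin{equation}
\label{eq:main}
|\Phi_{ij}(s,k)-\pi_j(s)|\le\prod_{t=s}^{k}\left(1-\tfrac12\beta_t^m\right).
\end{equation}
The same holds if \eqref{eq:beta} is replaced by any positive non-increasing sequence with $\sum_t\beta_t^m=\infty$.
\end{theorem}

\begin{proof}
Let $\mathbf x(s)=\mathbf e_j$ and $\mathbf x(t+1)=A(t)\mathbf x(t)$, so that $\mathbf x(k+1)$ is column $j$ of $\Phi(s,k)$. Put $v_t=V_{\beta_t}(\mathbf x(t))$. Then $v_s=1$, and $\beta_{t+1}\le\beta_t$ together with Lemma~\ref{lem:step} gives
\begin{equation}
\label{eq:recursion}
v_{t+1}\le V_{\beta_t}(A(t)\mathbf x(t))\le\left(1-\tfrac12\beta_t^m\right)v_t.
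\end{equation}
Hence $v_{k+1}$ is at most the product in \eqref{eq:main}, which tends to $0$ because $\sum_t\beta_t^m=\infty$.

Since each $A(t)$ is stochastic, the intervals $[\min_ix_i(t),\max_ix_i(t)]$ are nested. Their lengths are at most $v_t$, so they have exactly one common point $\pi_j(s)$, and every entry of $\mathbf x(k+1)$ lies within $v_{k+1}$ of it. The vector $\pi(s)$ is stochastic because it is a limit of stochastic rows.
\end{proof}

This proves \cite[Theorem~1]{Xia}. To obtain the rate in the form of \cite[Proposition~1]{Xia}, it remains to compare constants. For $s\le k$, put $q=\lfloor(k-s)/B\rfloor$ and
\begin{gather*}
\gamma_r^s=\frac{\delta}{(\lfloor s/B\rfloor+r+1)^\lambda},\\
\Gamma(s,k)=\prod_{r=0}^{q}(1-\gamma_r^s)+\sum_{\ell=q}^{\infty}\prod_{r=0}^{\ell}(1-\gamma_r^s).
\end{gather*}

\begin{proposition}
\label{prop:rate}
Under Assumption~\ref{asp:graph}, for all $i,j$ and $s\le k$,
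\begin{align}
|\Phi_{ij}(s,k)-\pi_j(s)|&\le\prod_{r=0}^{q}(1-\gamma_r^s)\le\Gamma(s,k),\label{eq:Gamma}\\
|\Phi_{ij}(s,k)-\pi_j(s)|&\le\exp\left(-\frac{\delta^{m/B}(k-s+1)}{2(k+2)^{\theta}}\right).\label{eq:exp}
\end{align}
In particular, for fixed $s$ the error decays faster than every power of $k$.
\end{proposition}

\begin{proof}
Inequality \eqref{eq:exp} follows from \eqref{eq:main}, \eqref{eq:theta} and $1-u\le e^{-u}$.

For \eqref{eq:Gamma}, note that \eqref{eq:recursion}, and hence \eqref{eq:main}, also holds with the factors $1-2\beta_t^B\in[0,1]$. If $n\ge3$, this is because $B\ge m+2$ and $\beta_t\le\frac12$ give $2\beta_t^B\le\frac12\beta_t^m$. If $n=2$, it follows directly from \eqref{eq:drop}, since $m=B=1$ and $R_1-R_2=2V_\beta$. Now keep only the factors with $t=s+rB$, $0\le r\le q$. For every $r\ge0$,
\[
\gamma_r^s\le\frac{2\delta}{(\lfloor s/B\rfloor+r+2)^\lambda}=2\beta_{s+rB}^B\le1.
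\]
This gives the first inequality in \eqref{eq:Gamma}. It also shows that all terms of $\Gamma(s,k)$ are non-negative, which gives the second.
\end{proof}

\subsection{Limit of the Absolute Probability Sequence}
\label{sec:limit}
The later theorems of \cite{Xia} assert that $\pi(k)\to\frac1n\mathbf 1^T$ and that a subgradient method converges to an optimum. Besides Assumption~\ref{asp:graph}, they use \cite[Assumption~2]{Xia}. Its first part is $\sum_k\|I-A(k)\|/k<\infty$. Its second part requires an integer $N>1$ and numbers $\omega_k>0$ with $\sum_k\omega_k\ln k<\infty$ such that
\begin{equation}
\label{eq:omega}
\Phi_{ii}(k,k+N-1)\ge1-\omega_k\quad\text{for all }i\text{ and }k\ge1.
\end{equation}
No sequence meets all of these requirements.

\begin{proposition}
\label{prop:incompatible}
For $n\ge2$, a strongly ergodic sequence cannot satisfy \eqref{eq:omega} with $\sum_k\omega_k<\infty$.
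\end{proposition}

\begin{proof}
Suppose it does, and choose $s$ with $\sum_{k\ge s}\omega_k<\frac12$. A diagonal entry of a product of non-negative matrices is at least the product of the corresponding diagonal entries. Hence, for every $i$ and $\ell\ge1$,
\[
\Phi_{ii}(s,s+\ell N-1)\ge\prod_{r=0}^{\ell-1}(1-\omega_{s+rN})\ge1-\sum_{k\ge s}\omega_k.
\]
Letting $\ell\to\infty$ gives $\pi_i(s)>\frac12$ for all $i$, which contradicts $\sum_i\pi_i(s)=1$.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:main} and Proposition~\ref{prop:incompatible}, Theorems~2 and~3 of \cite{Xia} hold vacuously as stated. If \eqref{eq:omega} is dropped, the limit of $\pi(k)$ need not be uniform. Take any positive stochastic row vector $p$, and set
\[
A(t)=(1-a_t)I+a_t\mathbf 1p,\qquad a_t=(\lfloor t/B\rfloor+2)^{-\lambda/B}.
\]
Assumption~\ref{asp:graph} holds with $\delta=(\min_ip_i)^B$, and $\sum_k\|I-A(k)\|/k<\infty$. However, $pA(t)=p$ for all $t$, so $\pi(k)=p$ for all $k$.
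\end{remark}

\section{Application to Subgradient Methods}
\label{sec:app}
A contraction that holds at every step also handles perturbations directly. Consider the method of \cite{Xia},
\begin{equation}
\label{eq:method}
\mathbf x_{i,k+1}=\mathcal P_{\mathcal X}\Biggl[\sum_{j=1}^nA_{ij}(k)\mathbf x_{j,k}-\alpha_k\frac{\mathbf g_{i,k}}{A_{ii}(k)}\Biggr].
\end{equation}
Here $\mathcal P_{\mathcal X}$ is the Euclidean projection onto a closed convex set $\mathcal X\subset\mathbb R^d$ that contains the initial states. The step sizes $\alpha_k$ are positive, and the subgradients satisfy $\|\mathbf g_{i,k}\|\le L$. Put $\varepsilon_k=\alpha_kL/\min_iA_{ii}(k)$.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, if $\varepsilon_k/\beta_k^m\to0$, then $\|\mathbf x_{i,k}-\mathbf x_{j,k}\|\to0$ for all $i,j$.
\end{corollary}

\begin{proof}
The average in \eqref{eq:method} lies in $\mathcal X$ and the projection is non-expansive, so $\mathbf x_{i,k+1}$ is within $\varepsilon_k$ of that average. Fix one of the $d$ coordinates, and collect its values over the agents in $\mathbf z(k)\in\mathbb R^n$. Then $\|\mathbf z(k+1)-A(k)\mathbf z(k)\|_\infty\le\varepsilon_k$. Such a perturbation moves each sorted entry by at most $\varepsilon_k$, and therefore moves $V_{\beta_k}$ by at most $4\varepsilon_k$. As in \eqref{eq:recursion}, $v_k=V_{\beta_k}(\mathbf z(k))$ satisfies
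\[
v_{k+1}\le\left(1-\tfrac12\beta_k^m\right)v_k+4\varepsilon_k.
\]
Given $\eta>0$, for large $k$ we have $4\varepsilon_k\le\frac12\eta\beta_k^m$, and so $v_{k+1}-\eta\le(1-\frac12\beta_k^m)(v_k-\eta)$. Since $\sum_k\beta_k^m=\infty$, we obtain $\limsup_kv_k\le\eta$. Thus $R_1(\mathbf z(k))\le v_k\to0$.
\end{proof}

Under Assumption~\ref{asp:graph} with $\alpha_k=\mathcal O(1/k)$, the condition of the corollary holds for all $n\ge3$, because $\varepsilon_k/\beta_k^m\le\alpha_kL/\beta_k^B=\mathcal O(k^{\lambda-1})$. It holds for $n=2$ if the diagonal entries are bounded away from zero. The corollary concerns consensus only, and makes no claim of optimality.

\section{An Extremal Example}
\label{sec:example}
To test the divergence condition of Theorem~\ref{thm:main}, we join two copies of the familiar success-run chain into a cycle.

\begin{proposition}
Let $0<\beta_t\le\frac13$ be non-increasing with $\sum_t\beta_t^m<\infty$. There are irreducible stochastic matrices $A(t)$, with positive diagonals and nonzero entries at least $\beta_t$, that do not form a strongly ergodic sequence.
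\end{proposition}

\begin{proof}
Divide the cycle $1\to2\to\dots\to n\to1$ into the arcs $P=\{1,\dots,m\}$ and $Q=\{m+1,\dots,n\}$. Let $A(t)$ be the transition matrix of the following move: stay with probability $\beta_t$, advance along the cycle with probability $\beta_t$, and otherwise reset to the first state of the current arc. Since $1-2\beta_t\ge\beta_t$, these matrices have the stated properties.

Row $i$ of $\Phi(s,k)$ is the distribution of the endpoint of a walk that starts at $i$ and uses $A(k),\dots,A(s)$ in this order. A walk that starts at $1$ or at $m+1$ can leave its arc only by making $m$ consecutive moves without a reset. By a union bound, this has probability at most $\sum_{t\ge s}(2\beta_t)^m$, which is less than $\frac13$ for large $s$. For such $s$ and every $k\ge s$, row $1$ gives $P$ mass greater than $\frac23$, while row $m+1$ gives it mass less than $\frac13$. The two rows therefore have no common limit.
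\end{proof}

\section{Conclusion}
\label{sec:conclusion}
The convergence theorem of Xia et al.\ for inhomogeneous IPSMs, including its rate, follows from one inequality for a single matrix acting on a sorted vector. The proof uses no Sarymsakov or scrambling matrices, no coefficients of ergodicity, and no positivity or entry estimates for products. The same inequality reaches the sharp condition $\sum_t\beta_t^{\lfloor n/2\rfloor}=\infty$ and applies to perturbed averaging. It does require each factor to be irreducible, as in \cite{Xia}. For networks that are connected only over time windows, the factors within each window must still be grouped first.

\end{document}
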